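\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\GBS}{\mathrm{GBS}}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\FNP}{\operatorname{FNP}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}

\title{A Short Proof of the Sharp Asymptotic Minimaxity of the
Gavrilov--Benjamini--Sarkar Step-Down Procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Ghosh2026} proved that the Gavrilov--Benjamini--Sarkar (GBS)
step-down procedure, run at a slowly vanishing level, attains the sharp minimax
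risk in the sparse Gaussian sequence model. The result covers normalized Hamming
loss and $\FDP+\FNP$ loss, and both beta-min and heterogeneous signal classes.
We give a short, self-contained proof of all these statements. It rests on one
finite-sample inequality: with $n$ hypotheses and level $\alpha$, the expected
number of $p$-values below a fixed $t$ that GBS fails to reject is at most
$(n+1)t/\alpha$. The inequality follows by conditioning on the largest of a set
of uniform variables, and a single choice of $t$ then replaces the whole
signal-crossing analysis of the original proof. No Chernoff bound, quantile
expansion, or division into asymptotic regimes is needed. The resulting risk
bound has an explicit remainder, is uniform in the signal strengths and the
support size, and does not require the number of signals to diverge.
\end{abstract}

\section{Introduction}

In the sparse Gaussian sequence model the data are
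\begin{equation}
  X_i=\theta_i+Z_i,\qquad Z_i\stackrel{\mathrm{iid}}{\sim}N(0,1),
  \qquad i=1,\ldots,n,
  \label{eq:model}
\end{equation}
where at most $s_n=o(n)$ of the means are nonzero. The task is to decide, for
all $i$ at once, between
\[
  H_{0i}:\theta_i=0\qquad\text{and}\qquad H_{1i}:\theta_i\ne0.
\]

The usual guarantee for such a problem is control of the false discovery rate
(FDR), as provided by the step-up procedure of \citet{BH1995} (BH).
\citet{GBS2009} showed that a step-down procedure with adaptive critical
constants, now called GBS, also controls the FDR under independence.
\citet{BJ2017} bounded its expected number of false rejections. These
guarantees leave open how many signals the procedure misses.

Minimax theory accounts for both kinds of error. Following work on thresholding
rules by \citet{AC2017} and \citet{RRJW2020}, \citet{ACR2024} found the exact
asymptotic minimax risk. If all signals have magnitude at least
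$\sqrt{2\log(n/s_n)}+b$, it equals the Gaussian tail probability $\bar\Phi(b)$.
For signals of unequal strength it is an average of such probabilities.

\citet{Ghosh2026} proved that GBS attains these limits. The difficulty is that
a step-down rule stops at the first ordered $p$-value exceeding its critical
constant, so a single early failure can lose every signal. That paper rules out
such a failure up to a rank close to the optimal number of discoveries. It
shows by Gaussian tail asymptotics that many signals fall below the first
critical constant. It then compares expected signal counts with the later
ranks and applies Chernoff and union bounds. Further versions of the argument
handle variable support sizes and heterogeneous signals, and the analysis of
false negatives occupies twelve lemmas in all. Similar crossing arguments are
used for Bayes risks by \citet{GC2026a,GC2026b}.

The contribution of the present paper is a simpler proof of Theorems~1--5 of
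\citet{Ghosh2026}. We show that GBS at level $\alpha$ satisfies
\begin{equation}
  \E_\theta\,\#\{i: P_i\le t,\ H_{0i}\text{ is not rejected}\}
  \le\frac{(n+1)t}{\alpha}
  \label{eq:key}
\end{equation}
for every $\theta\in\mathbb R^n$ and every $t\in(0,1]$, where the $P_i$ are the
two-sided $p$-values. The reason is a cancellation. Given that $N$ of the
$p$-values lie below $t$, the procedure stops among them with probability at
most $(n+1)t/\{\alpha(N+1)\}$, and if it does, it loses at most $N$ of them.
We therefore need no information about $N$, and no estimate of the number of
rejections. For $t$ of order at most $\alpha^2s_n/n$, the right side of
\eqref{eq:key} is $O(\alpha s_n)$, and such a threshold can still detect the
optimal fraction of signals.

Several ingredients come from earlier work. Comparison with a deterministic
threshold is the standard strategy for BH \citep{BCFG2011,ACR2024}. The shape
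property of Gaussian $p$-values behind \eqref{eq:key} is also used by
\citet{Ghosh2026}, and the order-statistic bound that we combine with it is
classical. The false-positive bounds are due to \citet{GBS2009} and
\citet{BJ2017}, and the minimax lower bound is due to \citet{ACR2024}. The
original proof relies on cited results for both of these parts. We include
short proofs of them, so that our argument uses only elementary probability.

Section~\ref{sec:framework} sets out the model, the risks, and the procedure.
Section~\ref{sec:main} states the theorems and deduces them from the lemmas.
Section~\ref{sec:discussion} discusses the scope of the argument. The four
lemmas and their proofs are in the Appendix.

\subsection*{Notation}
The standard normal density and distribution function are $\phi$ and $\Phi$,
and $\bar\Phi=1-\Phi$. We use the facts that $\Phi$ is $\tfrac12$-Lipschitz and
that $2\bar\Phi(z)\le e^{-z^2/2}$ for $z\ge0$. We write $x\vee y=\max\{x,y\}$.
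Limits are taken as $n\to\infty$.

\section{Sparse Gaussian Model, Minimax Framework, and the GBS Procedure}
\label{sec:framework}

\subsection{Sparse Gaussian Sequence Model}

In model \eqref{eq:model}, let $S_\theta=\{i:\theta_i\ne0\}$ be the set of
signals, and put $a_n^*=\sqrt{2\log(n/s_n)}$.

\begin{assumption}[Sparsity]\label{ass:sparse}
The integers $s_n$ satisfy $1\le s_n<n$ and $n/s_n\to\infty$.
\end{assumption}

\citet{Ghosh2026} also assumes $s_n\to\infty$, which we will not need.

\subsection{Beta-Min Classes and Minimax Risks}

For $b\in\mathbb R$, the at-most-$s_n$ and exact-support beta-min classes are
\begin{align*}
  \widetilde\Theta_b&=\{\theta\in\mathbb R^n:\ |S_\theta|\le s_n,\
      |\theta_i|\ge a_n^*+b\text{ for all }i\in S_\theta\},\\
  \Theta_b&=\{\theta\in\widetilde\Theta_b:\ |S_\theta|=s_n\}.
\end{align*}
A testing rule is a measurable map $\varphi:\mathbb R^n\to\{0,1\}^n$, with
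$\varphi_i=1$ meaning that $H_{0i}$ is rejected. Its numbers of rejections,
false positives, and false negatives are
\[
  R=\sum_{i=1}^n\varphi_i,\qquad
  V=\sum_{i\notin S_\theta}\varphi_i,\qquad
  T=\sum_{i\in S_\theta}(1-\varphi_i).
\]
With $\FDP=V/(R\vee1)$ and $\FNP=T/s_n$, the normalized Hamming loss and the
combined loss are
\[
  \cL_H(\theta,\varphi)=\frac{V+T}{s_n},\qquad
  \cL_C(\theta,\varphi)=\FDP+\FNP.
\]
The denominator $s_n$ is used even when $|S_\theta|<s_n$. For a loss $\cL$ and
a class $\Theta$, the minimax risk over all testing rules is
\[
  \cR_{\cL}(\Theta)=\inf_\varphi\sup_{\theta\in\Theta}
  \E_\theta\cL(\theta,\varphi).
\]

\subsection{Heterogeneous Signal-Strength Classes}

For $a=(a_1,\ldots,a_{s_n})\in(0,\infty)^{s_n}$, let $\Theta(a,s_n)$ consist of
the vectors $\theta$ with exactly $s_n$ signals, which can be listed as
$i_1,\ldots,i_{s_n}$ so that $|\theta_{i_j}|\ge a_j$ for every $j$. The
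benchmark of \citet{ACR2024} for this class is
\[
  \Lambda_n(a)=\frac1{s_n}\sum_{j=1}^{s_n}\bar\Phi(a_j-a_n^*).
\]
If $a_j=a_n^*+b>0$ for all $j$, then $\Theta(a,s_n)=\Theta_b$ and
$\Lambda_n(a)=\bar\Phi(b)$.

\subsection{The GBS Step-Down Procedure}

The $p$-values $P_i=2\bar\Phi(|X_i|)$ are almost surely distinct. Order them as
$P_{(1)}<\cdots<P_{(n)}$. The step-down rule with critical constants
$c_1\le\cdots\le c_n$ rejects the hypotheses with the $R$ smallest $p$-values,
where
\[
  R=\max\{r\in\{0,\ldots,n\}:\ P_{(j)}\le c_j\text{ for all }1\le j\le r\}.
\]
The GBS procedure $\varphi^{\GBS}$ at level $\alpha_n\in(0,1)$ is the step-down
rule with
\[
  c_j=\frac{j\alpha_n}{n+1-j(1-\alpha_n)},\qquad j=1,\ldots,n.
\]
These constants are increasing and lie in $(0,1)$. Beyond that, we use only
\begin{equation}
  \frac{c_j}{1-c_j}=\frac{j\alpha_n}{n+1-j}
  \qquad\text{and}\qquad
  c_j\ge\frac{j\alpha_n}{n+1}.
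  \label{eq:constants}
\end{equation}

\begin{assumption}[Nominal level]\label{ass:alpha}
$\alpha_n\to0$ and $\log(1/\alpha_n)=o\{\sqrt{\log(n/s_n)}\}$.
\end{assumption}

\section{Sharp Asymptotic Minimaxity of the GBS Procedure}
\label{sec:main}

All the upper bounds come from Lemma~\ref{lem:risk} in the Appendix. It states
that, for either loss, whenever $\alpha_n\le1/2$ and $|S_\theta|\le s_n$,
\begin{equation}
  \E_\theta\cL(\theta,\varphi^{\GBS})
  \le\frac1{s_n}\sum_{i\in S_\theta}\bar\Phi(|\theta_i|-a_n^*)+\rho_n,
  \qquad
  \rho_n=\frac{\log(1/\alpha_n)}{a_n^*}+6\alpha_n.
  \label{eq:risk}
\end{equation}
Assumption~\ref{ass:alpha} says precisely that $\rho_n\to0$. All the lower
bounds come from Lemma~\ref{lem:lower}.

\subsection{The Beta-Min Framework}

The first theorem contains Theorems~1--3 of \citet{Ghosh2026}.

\begin{theorem}[Sharp asymptotic minimaxity over beta-min classes]
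\label{thm:betamin}
Let Assumptions~\ref{ass:sparse} and~\ref{ass:alpha} hold, and fix
$b\in\mathbb R$. For $\cL\in\{\cL_H,\cL_C\}$ and
$\Theta\in\{\Theta_b,\widetilde\Theta_b\}$,
\[
  \sup_{\theta\in\Theta}\E_\theta\cL(\theta,\varphi^{\GBS})
  =\cR_{\cL}(\Theta)+o(1)=\bar\Phi(b)+o(1).
\]
\end{theorem}

Smaller supports need no separate treatment, since they only leave fewer terms
in the sum in \eqref{eq:risk}.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:betamin}}]
Take $n$ so large that $\alpha_n\le1/2$ and $a_n^*+b>0$. For
$\theta\in\widetilde\Theta_b$, the sum in \eqref{eq:risk} has at most $s_n$
terms, each at most $\bar\Phi(b)$. Since
$\Theta_b\subseteq\Theta\subseteq\widetilde\Theta_b$, this and
Lemma~\ref{lem:lower} with $a_j=a_n^*+b$ give
\[
  \bar\Phi(b)-o(1)\le\cR_{\cL}(\Theta_b)\le\cR_{\cL}(\Theta)
  \le\sup_{\theta\in\Theta}\E_\theta\cL(\theta,\varphi^{\GBS})
  \le\bar\Phi(b)+\rho_n.\qedhere
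\]
\end{proof}

\subsection{The Heterogeneous Signal-Strength Framework}

The second theorem contains Theorems~4 and~5 of \citet{Ghosh2026}.

\begin{theorem}[Sharp asymptotic minimaxity over heterogeneous classes]
\label{thm:general}
Let Assumptions~\ref{ass:sparse} and~\ref{ass:alpha} hold. For
$\cL\in\{\cL_H,\cL_C\}$, uniformly in $a\in(0,\infty)^{s_n}$,
\[
  \sup_{\theta\in\Theta(a,s_n)}\E_\theta\cL(\theta,\varphi^{\GBS})
  =\cR_{\cL}(\Theta(a,s_n))+o(1)=\Lambda_n(a)+o(1).
\]
\end{theorem}

In particular, $\Lambda_n(a)$ may oscillate or approach $0$ or $1$.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:general}}]
Because $\bar\Phi$ is decreasing, the first term on the right of
\eqref{eq:risk} is at most $\Lambda_n(a)$ for $\theta\in\Theta(a,s_n)$. With
Lemma~\ref{lem:lower}, we obtain for large $n$
\[
  \Lambda_n(a)-o(1)\le\cR_{\cL}(\Theta(a,s_n))
  \le\sup_{\theta\in\Theta(a,s_n)}\E_\theta\cL(\theta,\varphi^{\GBS})
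  \le\Lambda_n(a)+\rho_n.
\]
Neither remainder depends on $a$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof is short because it bounds the expected cost of stopping early, and
does not try to show that early stopping is unlikely. The latter requires many
small $p$-values. This is why the original argument needs $s_n\to\infty$, an
estimate at the first critical constant, and a separate case for
$\Lambda_n(a)$ near one. Inequality \eqref{eq:key} covers all configurations
together: when there are few small $p$-values, little is lost by stopping.

\citet{Ghosh2026} asks for conditions on a general sequence of critical
constants under which a step-down rule is sharply minimax. The proof gives one
such condition. The equality in \eqref{eq:constants} is used only as an upper
bound. Hence \eqref{eq:risk} and both theorems hold for every step-down rule
whose constants $d_1\le\cdots\le d_n$ satisfy
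$j\alpha_n/(n+1)\le d_j\le c_j$ for all $j$.

Normality plays no part in Lemmas~\ref{lem:fp} and~\ref{lem:threshold}, which
need only uniform null $p$-values and nonincreasing $p$-value densities,
respectively. Both proofs use independence, and we make no claim about
correlated observations.

\appendix
\section*{Appendix: Technical Lemmas and Proofs}

Write $s=s_n$, $\alpha=\alpha_n$, and $a^*=a_n^*$. We treat false positives
first, then false negatives, and finally the lower bound.

\begin{lemma}[False positives]\label{lem:fp}
For every $\theta\in\mathbb R^n$, the GBS procedure satisfies
\[
  \E_\theta\FDP\le\alpha,\qquad
  \E_\theta V\le\frac{\alpha}{1-\alpha}(|S_\theta|+1).
\]
\end{lemma}

The first bound is the theorem of \citet{GBS2009}. The second is Theorem~8 in
the arXiv version of \citet{BJ2017}; see also \citet{GC2026a}. The leave-one-out
argument for step-down FDR control, in the form used by \citet{DDR2017}, gives
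both at once.

\begin{proof}[{\bf Proof of Lemma~\ref{lem:fp}}]
Fix $i\notin S_\theta$. Let $R_i$ be the number of rejections made by the
step-down rule with constants $c_1,\ldots,c_{n-1}$ on the $p$-values other than
$P_i$, and put $\tau_i=c_{R_i+1}$. Exactly $R_i$ of those $p$-values are at most
$\tau_i$. Now insert $P_i$. This cannot increase any of the first $R_i$ order
statistics, so the first $R_i$ comparisons still succeed. The next one succeeds
if and only if $P_i\le\tau_i$, in which case $P_i$ is among the $R_i+1$ smallest
$p$-values. Thus
\[
  P_i\le\tau_i\ \Longrightarrow\ \varphi_i=1,\ R\ge R_i+1;
  \qquad
  P_i>\tau_i\ \Longrightarrow\ \varphi_i=0,\ R=R_i.
\]
Since $P_i$ is uniform and independent of $R_i$, for any function $h\ge0$,
\[
  \E_\theta[\varphi_ih(R_i)]
  =\E_\theta\Big[(1-\varphi_i)\frac{\tau_i}{1-\tau_i}h(R_i)\Big]
  =\alpha\,\E_\theta\Big[(1-\varphi_i)\frac{(R_i+1)h(R_i)}{n-R_i}\Big],
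\]
by \eqref{eq:constants}. Sum over $i\notin S_\theta$. On the right, at most
$n-R$ terms are nonzero, and each of them has $R_i=R$. Therefore
\[
  \E_\theta\sum_{i\notin S_\theta}\varphi_ih(R_i)
  \le\alpha\,\E_\theta[(R+1)h(R)].
\]
Taking $h(r)=1/(r+1)$ gives the first bound, because $R\ge R_i+1$ when
$\varphi_i=1$. Taking $h=1$ and using $R\le V+|S_\theta|$ gives the second.
\end{proof}

\begin{lemma}[Comparison with a fixed threshold]\label{lem:threshold}
Let $P_1,\ldots,P_n$ be independent, each with a nonincreasing density on
$(0,1)$. Let $\varphi$ be a step-down rule whose constants satisfy
$c_j\ge\beta j$ for all $j$, where $\beta>0$. Then, for every $t\in(0,1]$,
\[
  \E\,\#\{i:P_i\le t,\ \varphi_i=0\}\le t/\beta.
\]
\end{lemma}

This lemma is the main step. The auxiliary bound \eqref{eq:uniform} below is
classical: it is the maximal inequality for the reverse martingale $U_{(j)}/j$
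(see \citealp{SW1986}, for such martingales). We prove it by conditioning on the
largest observation, the device used by \citet{Simes1986} for crossings in the
opposite direction.

\begin{proof}[{\bf Proof of Lemma~\ref{lem:threshold}}]
We claim that, for all $N\ge0$ and $u>0$, the order statistics of $N$
independent uniform variables on $[0,u]$ satisfy
\begin{equation}
  f_N(u):=\Prob\{U_{(j)}>\beta j\text{ for some }j\le N\}
  \le\frac{u}{\beta(N+1)}.
  \label{eq:uniform}
\end{equation}
We use induction, starting from $f_0=0$. Given $U_{(N)}=v$, the other $N-1$
variables are independent and uniform on $[0,v]$. The conditional probability
of the event is therefore $1$ if $v>\beta N$, and $f_{N-1}(v)$ otherwise. In
both cases it is at most $v/(\beta N)$. Since $\E U_{(N)}=uN/(N+1)$, the claim
follows.

Now condition on the set $J=\{i:P_i\le t\}$, and put $N=|J|$. The distribution
function $G_i$ of $P_i$ is concave with $G_i(0)=0$. So the $P_i$, $i\in J$, are
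conditionally independent with distribution functions
\[
  G_i(x)/G_i(t)\ge x/t,\qquad 0\le x\le t.
\]
By the quantile transform, they can be coupled with independent uniform
variables $U_i$ on $[0,t]$ so that $P_i\le U_i$ for $i\in J$. They are also the
$N$ smallest $p$-values. Hence, if $U_{(j)}\le\beta j$ for all $j\le N$, then
$P_{(j)}\le c_j$ for all $j\le N$, and all of $J$ is rejected. By
\eqref{eq:uniform},
\[
  \E\big[\#\{i\in J:\varphi_i=0\}\,\big|\,J\big]\le Nf_N(t)\le t/\beta.
\]
Averaging over $J$ completes the proof.
\end{proof}

\begin{lemma}[Finite-sample risk bound]\label{lem:risk}
If $1\le s<n$, $0<\alpha\le1/2$, and $|S_\theta|\le s$, then \eqref{eq:risk}
holds for $\cL\in\{\cL_H,\cL_C\}$.
\end{lemma}

Lemmas~\ref{lem:threshold} and~\ref{lem:risk} together take the place of
Lemmas~3--14 of \citet{Ghosh2026}.

\begin{proof}[{\bf Proof of Lemma~\ref{lem:risk}}]
The density of $P_i$ at the point $p=2\bar\Phi(y)$, $y>0$, is
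\[
  \frac{\phi(y-\theta_i)+\phi(y+\theta_i)}{2\phi(y)}
  =e^{-\theta_i^2/2}\cosh(\theta_iy),
\]
which is nondecreasing in $y$ and so nonincreasing in $p$. By
\eqref{eq:constants}, Lemma~\ref{lem:threshold} applies with
$\beta=\alpha/(n+1)$, and this proves \eqref{eq:key}.

Let $z\ge0$ and $t=2\bar\Phi(z)\le e^{-z^2/2}$. A missed signal either has
$|X_i|<z$ or is counted in \eqref{eq:key}. Hence
\[
  \E_\theta T\le\sum_{i\in S_\theta}\bar\Phi(|\theta_i|-z)
  +\frac{n+1}{\alpha}\,e^{-z^2/2}.
\]
Choose $z=a^*+2\log(1/\alpha)/a^*$. Then $z^2/2\ge\log(n/s)+2\log(1/\alpha)$, so
the last term is at most $2\alpha s$. As $\bar\Phi$ is $\tfrac12$-Lipschitz,
\[
  \frac{\E_\theta T}{s}\le\frac1s\sum_{i\in S_\theta}\bar\Phi(|\theta_i|-a^*)
  +\frac{\log(1/\alpha)}{a^*}+2\alpha.
\]
By Lemma~\ref{lem:fp}, both $\E_\theta V/s$ and $\E_\theta\FDP$ are at most
$4\alpha$. Adding either one gives \eqref{eq:risk}.
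\end{proof}

This completes the analysis of GBS. The last lemma concerns arbitrary rules.

\begin{lemma}[Minimax lower bound]\label{lem:lower}
Under Assumption~\ref{ass:sparse}, for $\cL\in\{\cL_H,\cL_C\}$ and uniformly in
$a\in(0,\infty)^s$,
\[
  \cR_{\cL}(\Theta(a,s))\ge\Lambda_n(a)-o(1).
\]
\end{lemma}

This is the part that \citet{Ghosh2026} obtains from the theorems of
\citet{ACR2024}. The proof below condenses their argument and treats the two
losses together. The block prior and the reduction to the largest observations
in each block are theirs.

\begin{proof}[{\bf Proof of Lemma~\ref{lem:lower}}]
Take $s$ disjoint blocks of $m=\lfloor n/s\rfloor$ coordinates. Independently
for each $j$, place a signal of value $a_j$ at a uniformly chosen position in
block $j$, and set all other means to zero. This prior is supported on
$\Theta(a,s)$, so it suffices to bound the Bayes risk $\E\cL$ of an arbitrary
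rule $\varphi$ from below.

Fix an integer $M\ge2$, and call a coordinate \emph{leading} if its observation
is among the $M^2$ largest in its block. Let $A$ be the number of leading
signals, and $W$ the number of rejected signals that are not leading. Within
block $j$, the posterior probability that $i$ is the signal is proportional to
$e^{a_jX_i}$, which increases with $X_i$. It is thus at most $1/M^2$ when $i$ is
not leading, and so $\E[W\mid X]\le R/M^2$.

If $R>Ms$, then $V\ge R-s$ gives $\cL\ge V/R\ge1-1/M$ for both losses. If
$R\le Ms$, we use $\cL\ge T/s\ge1-(A+W)/s$. It follows that
\begin{equation}
  \E\cL\ge1-\frac1M-\frac{\E A}{s}-\frac{\E[W\mathbf 1\{R\le Ms\}]}{s}
  \ge1-\frac2M-\frac{\E A}{s}.
  \label{eq:bayes}
\end{equation}

Put $z=a^*-2/M$. A signal can be leading only if its observation exceeds $z$,
or fewer than $M^2$ null observations in its block do. Hence, with
$\pi_n=\Prob\{\mathrm{Bin}(m-1,\bar\Phi(z))<M^2\}$,
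\[
  \frac{\E A}{s}\le\frac1s\sum_{j=1}^s\Phi(a_j-z)+\pi_n
  \le1-\Lambda_n(a)+\frac1M+\pi_n.
\]
For large $n$ we have $z\ge0$, and integrating $\phi$ over $[z,z+1/M]$ gives
\[
  (m-1)\bar\Phi(z)\ge\frac{m-1}{M}\,\phi(a^*-1/M)
  =\frac{(m-1)s}{n}\cdot\frac{\phi(1/M)}{M}\,e^{a^*/M}\longrightarrow\infty,
\]
because $(m-1)s/n\to1$ and $a^*\to\infty$. By Chebyshev's inequality,
$\pi_n\to0$. Now \eqref{eq:bayes} yields $\E\cL\ge\Lambda_n(a)-3/M-\pi_n$, where
$\pi_n$ depends on neither $a$ nor $\varphi$. Let $n\to\infty$ and then
$M\to\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abraham et~al.(2024)]{ACR2024}
Abraham, K., Castillo, I. and Roquain, E. (2024).
Sharp multiple testing boundary for sparse sequences.
\emph{Annals of Statistics} 52, 1564--1591. arXiv:2109.13601.

\bibitem[Arias-Castro and Chen(2017)]{AC2017}
Arias-Castro, E. and Chen, S. (2017).
Distribution-free multiple testing.
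\emph{Electronic Journal of Statistics} 11, 1983--2001.

\bibitem[Benditkis and Janssen(2017)]{BJ2017}
Benditkis, J. and Janssen, A. (2017).
Finite sample bounds for expected number of false rejections under martingale
dependence with applications to FDR.
\emph{Electronic Journal of Statistics} 11, 1827--1857. arXiv:1608.02743.

\bibitem[Benjamini and Hochberg(1995)]{BH1995}
Benjamini, Y. and Hochberg, Y. (1995).
Controlling the false discovery rate: a practical and powerful approach to
multiple testing.
\emph{Journal of the Royal Statistical Society, Series B} 57, 289--300.

\bibitem[Bogdan et~al.(2011)]{BCFG2011}
Bogdan, M., Chakrabarti, A., Frommlet, F. and Ghosh, J.~K. (2011).
Asymptotic Bayes-optimality under sparsity of some multiple testing procedures.
\emph{Annals of Statistics} 39, 1551--1579.

\bibitem[D\"ohler et~al.(2017)]{DDR2017}
D\"ohler, S., Durand, G. and Roquain, E. (2017).
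Improving the Benjamini--Hochberg procedure for discrete tests.
arXiv:1706.08250.

\bibitem[Gavrilov et~al.(2009)]{GBS2009}
Gavrilov, Y., Benjamini, Y. and Sarkar, S.~K. (2009).
An adaptive step-down procedure with proven FDR control under independence.
\emph{Annals of Statistics} 37, 619--629.

\bibitem[Ghosh(2026)]{Ghosh2026}
Ghosh, P. (2026).
Sharp asymptotic minimaxity of the Gavrilov--Benjamini--Sarkar step-down testing
procedure in sparse Gaussian sequence models.
arXiv:2607.05893.

\bibitem[Ghosh and Chakrabarti(2026a)]{GC2026a}
Ghosh, P. and Chakrabarti, A. (2026a).
Asymptotic Bayes optimality under sparsity of the Gavrilov--Benjamini--Sarkar
step-down testing procedure.
arXiv:2607.03719.

\bibitem[Ghosh and Chakrabarti(2026b)]{GC2026b}
Ghosh, P. and Chakrabarti, A. (2026b).
Asymptotic Bayes optimality of sparse multiple testing procedures under
one-factor dependence.
arXiv:2611.13928.

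\bibitem[Rabinovich et~al.(2020)]{RRJW2020}
Rabinovich, M., Ramdas, A., Jordan, M.~I. and Wainwright, M.~J. (2020).
Optimal rates and trade-offs in multiple testing.
\emph{Statistica Sinica} 30, 741--762.

\bibitem[Shorack and Wellner(1986)]{SW1986}
Shorack, G.~R. and Wellner, J.~A. (1986).
\emph{Empirical Processes with Applications to Statistics}.
Wiley, New York.

\bibitem[Simes(1986)]{Simes1986}
Simes, R.~J. (1986).
An improved Bonferroni procedure for multiple tests of significance.
\emph{Biometrika} 73, 751--754.

\end{thebibliography}

\end{document}
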